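\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hypoth}[theorem]{Hypothesis}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\ex}{\operatorname{ex}}
\newcommand{\Ent}{\operatorname{Ent}}

\title{The asymptotic coloring threshold\\ of random graphs and hypergraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A coloring of a $k$-uniform hypergraph is $j$-proper if no edge has more than $j$ vertices of one color. For fixed $k\ge2$ and $1\le j\le k-1$, we find the number of edges per vertex at which the random hypergraph $H(n,k,p)$ stops having a $j$-proper $q$-coloring, up to an additive error that tends to zero as $q\to\infty$. The number of colors may be a large constant or may grow up to $n^{1/(10k)}$. The threshold lies $\frac12\binom{k}{j+1}^{-1}+o_q(1)$ below the first moment bound. For graphs it corresponds to the average degree $(2q-1)\log q-1+o_q(1)$ predicted by the cavity method; the earlier lower bound had $2\log2$ in place of $1$. In this range the $j$-chromatic number is therefore concentrated on one explicit value, except for densities in intervals of length $o_q(1)$, where it is concentrated on two.

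Bibliography: 21 titles.
\end{abstract}

\section{Introduction}
This paper locates the densities at which the chromatic numbers of a random hypergraph pass from one value to the next.

\subsection{Necessary definitions}
Fix integers $k\ge2$ and $1\le j\le k-1$. A \textit{$q$-coloring} of a $k$-uniform hypergraph $H$ on $[n]=\{1,\dots,n\}$ is a map $\sigma\colon[n]\to[q]$. It is \textit{$j$-proper} if every edge contains at most $j$ vertices of each color. The \textit{$j$-chromatic number} $\chi_j(H)$ is the least $q$ for which such a coloring exists. The cases $j=k-1$ and $j=1$ give the weak and the strong chromatic numbers, and for $k=2$ both are the usual chromatic number. Since $j$ is fixed, we mostly write ``proper''.

The random hypergraph $H(n,k,p)$ contains each $k$-subset of $[n]$ independently with probability $p$, and $G(n,p)=H(n,2,p)$. Its \textit{density} is $c=p\binom nk/n$, the expected number of edges per vertex. An event holds a.a.s.\ if its probability tends to $1$ as $n\to\infty$. Logarithms are natural, and $o_q(1)$ denotes a quantity that tends to $0$ as $q\to\infty$.

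\subsection{Background}
We start with graphs. T.~{\L}uczak~\cite{luczak} and then N.~Alon and M.~Krivelevich~\cite{ak} showed that $\chi(G(n,p))$ is concentrated on two values, the latter for all $p\le n^{-1/2-\varepsilon}$. D.~Achlioptas and A.~Naor~\cite{an} identified the two values for $p=d/n$ with $d$ fixed. To decide between them one has to locate the threshold for $q$-colorability. The best bounds known to us for large $q$ are due to A.~Coja-Oghlan and D.~Vilenchik and to A.~Coja-Oghlan.

\begin{theorem}[\cite{cv,covers}]\label{th:known}
For fixed $q$ and $d$, the graph $G(n,d/n)$ is a.a.s.\ $q$-colorable if $d\le(2q-1)\log q-2\log2-o_q(1)$, and a.a.s.\ not $q$-colorable if $d\ge(2q-1)\log q-1+o_q(1)$.
\end{theorem}

The non-rigorous cavity method predicts that the upper bound is correct~\cite{kpw}. The lower bound is asymptotically the \textit{condensation} point~\cite{cond}. Beyond it the typical number of colorings is exponentially smaller than its expectation, so the second moment method for this number fails. The corresponding barrier has been passed for random NAE-SAT and SAT~\cite{nae,sat,dss}.

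For hypergraphs, M.~Krivelevich and B.~Sudakov~\cite{ks} found the first-order asymptotics of $\chi_j$. M.~Dyer, A.~Frieze and C.~Greenhill~\cite{dfg} extended the result of~\cite{an} to weak colorings. P.~Ayre, A.~Coja-Oghlan and C.~Greenhill~\cite{acg} then proved weak $q$-colorability up to density $(q^{k-1}-\frac12)\log q-\log2-o_q(1)$, the predicted condensation point. Yu.~Demidovich and D.~Shabanov~\cite{demidovich} obtained two-point concentration of the weak chromatic number for densities that grow not too quickly. For $j$-chromatic numbers, I.~Denisov and D.~Shabanov~\cite{denisov} obtained concentration on one or two values at large constant densities.

Our starting point is a similar difficulty for independent sets. T.~Bohman and J.~Hofstad, and S.~Vakhrushev for hypergraphs (see~\cite{independence}), showed that the independence number can fall below its expectation threshold because large independent sets come in clusters. They found the true value by counting each cluster essentially once, at densities where the second moment of this count is asymptotically the square of the first. We make the same kind of correction for colorings, and show that a much weaker second moment estimate is enough.

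\section{New results}
\subsection{Statement of the main theorems}
Put $B=\binom k{j+1}$. For $q\ge k$, let $\gamma=\gamma(q)$ be the probability that some color appears more than $j$ times among $k$ independent uniform elements of $[q]$. Define
\[
c_x(q)=\frac{\log q}{-\log(1-\gamma)},\qquad c_z(q)=c_x(q)-\frac1{2B}.
\]
The value $c_x$ is the expectation threshold: it solves $q^n(1-\gamma)^{cn}=1$. Our main result says that the true threshold is $c_z$.

\begin{theorem}\label{th:main}
For all $k\ge2$, $1\le j\le k-1$ and $\varepsilon>0$ there is $q_0$ with the following property. Let $q=q(n)$ satisfy $q_0\le q\le n^{1/(10k)}$, and let $H(n,k,p)$ have density $c=c(n)$.
\begin{itemize}
\item If $c\le c_z(q)-\varepsilon$, then a.a.s.\ $\chi_j(H(n,k,p))\le q$.
\item If $c\ge c_z(q)+\varepsilon$, then a.a.s.\ $\chi_j(H(n,k,p))>q$.
\end{itemize}
\end{theorem}

For weak and strong colorings, respectively, expansion gives
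\begin{align*}
c_z(q)&=\Bigl(q^{k-1}-\frac12\Bigr)\log q-\frac12+o_q(1),\\
c_z(q)&=\binom k2^{-1}\Bigl[\Bigl(q-\frac{2k-1}6\Bigr)\log q-\frac12\Bigr]+o_q(1).
\end{align*}
In particular, the case $k=2$ closes the gap in Theorem~\ref{th:known}.

\begin{theorem}\label{th:graph}
For every $\varepsilon>0$ and every sufficiently large fixed $q$, the graph $G(n,d/n)$ is a.a.s.\ $q$-colorable whenever $d\le(2q-1)\log q-1-\varepsilon$.
\end{theorem}

We can also read Theorem~\ref{th:main} as a statement on concentration.

\begin{theorem}\label{th:conc}
For all $k\ge2$, $1\le j\le k-1$ and $\varepsilon>0$ there is $c_0$ with the following property. Let the density satisfy $c_0\le c\le n^{j/(10k)}$, and let $q\ge k$ be the least integer with $c<c_z(q)+\varepsilon$. Then a.a.s.\ $\chi_j(H(n,k,p))\in\{q,q+1\}$. If $|c-c_z(q)|\ge\varepsilon$, then a.a.s.\ $\chi_j(H(n,k,p))=q$.
\end{theorem}

Indeed, $\gamma$ is a polynomial in $1/q$ with lowest term $Bq^{-j}$, so $c_z(q+1)-c_z(q)\sim jq^{j-1}\log q/B\to\infty$. For large $c_0$ we also have $(q+1)^j\le c_z(q-1)\le n^{j/(10k)}$. Hence Theorem~\ref{th:main} applies to $q-1$, $q$ and $q+1$.

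\subsection{Proof technology}
Near the threshold, a cluster of colorings is produced mainly by recoloring single vertices.

\begin{definition}\label{def:free}
Given a proper coloring $\sigma$, a color $a\ne\sigma(v)$ is \emph{blocked} at a vertex $v$ if some edge through $v$ has $j$ other vertices of color $a$. The vertex $v$ is \emph{free} if some color $a\neq\sigma(v)$ is not blocked at $v$. Let $F_\sigma$ be the set of free vertices. The \emph{weight} of $\sigma$ is $w(\sigma)=2^{-|F_\sigma|}$. Improper colorings have weight $0$.
\end{definition}

The total weight plays the part of the number of augmented independent sets in~\cite{independence}.

\begin{lemma}\label{lm:weight}
If a hypergraph has a proper $q$-coloring, then $\sum_\sigma w(\sigma)\ge1$.
\end{lemma}
\begin{proof}
Take independent uniform numbers $U_{v,a}\in[0,1]$ and choose the proper coloring that minimizes $\sum_vU_{v,\sigma(v)}$. For a given $\sigma$, fix an unblocked color $a(v)$ at each free vertex. If $\sigma$ is chosen, then $U_{v,\sigma(v)}\le U_{v,a(v)}$ for all $v\in F_\sigma$. This has probability $w(\sigma)$.
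\end{proof}

The lemma is a form of the local optimality argument of~\cite{kkks,am}, and it gives the second half of Theorem~\ref{th:main} by a first moment calculation. For graphs and fixed $q$, that half is the result of~\cite{covers}.

For the first half we estimate the second moment of the total weight. The idea of favoring solutions in small clusters comes from~\cite{nae}. Our estimate has an exponential error, so it produces colorings only with exponentially small probability. A.~Frieze~\cite{frieze} handled this situation for the independence number with a concentration inequality. For colorings, such an argument leaves a small proportion of the edges improperly colored.

The main new step removes these edges without an additional color. We introduce a potential that measures how widely the proper colorings are dispersed, and that allows an edge to be discarded for a penalty. While the potential is high, a vertex is hard to recolor only if many of its edges are hard to modify. This gives a recursive tail bound for the cost of keeping an edge. Using it, we double the penalty repeatedly, losing little potential, until no edge is discarded.

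\section{Structure of the proof of Theorem~\ref{th:main}}
From now on $k,j,\varepsilon$ are fixed, $q$ is sufficiently large and $n\ge q^{10k}$. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $q\to\infty$ and are uniform in $n$. Set
\[
L=\log q,\qquad \nu=nq^{-j},\qquad \delta=B\varepsilon/2,\qquad K=\delta\nu/2,\qquad m_\pm=\lceil(c_z\pm\varepsilon/2)n\rceil .
\]
We may assume that $\delta\le1/10$. We take $m\in\{m_-,m_+\}$ and henceforth write $c=m/n$ and $A=L+c\log(1-\gamma)$. The Bonferroni inequalities give $\gamma=Bq^{-j}(1+O(1/q))$. Therefore
\begin{equation}\label{eq:basic}
cBq^{-j}=L\bigl(1+O(1/q)\bigr),\qquad nA=\bigl(\tfrac12\mp\delta+o(1)\bigr)\nu\quad\text{for }m=m_\pm .
\end{equation}
We also use without further comment that
\[
c\le q^k\le n^{1/10},\qquad \nu\ge n^{9/10},\qquad q^{2k}\log n=o(\nu/q).
\]

Moments are computed in the model $H^*$ whose edges are $m$ independent uniform tuples from $[n]^k$. For tuples, properness and Definition~\ref{def:free} count positions, so a repeated vertex is counted with multiplicity.

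For two colorings put $\rho_{ab}=|\sigma^{-1}(a)\cap\tau^{-1}(b)|/n$, and define their \textit{excess}
\[
\ex(\sigma,\tau)=n\sum_{a,b}\bigl(\rho_{ab}-8q^{-2}\bigr)_+ ,
\]
where $x_+=\max(x,0)$. Changing the colors of one vertex in $\sigma$ and $\tau$ changes the excess by at most $1$. A probability measure on colorings is \textit{dispersed} if two independent samples from it have excess greater than $L^2\nu$ with probability at most $e^{-K}$.

\begin{theorem}\label{th:tech}
\begin{enumerate}
\item[(i)] If $m=m_+$, then $\E\sum_\sigma w(\sigma)\le e^{-\delta\nu/2}$ in $H^*$.
\item[(ii)] If $m=m_-$ and $q\mid n$, then with probability at least $\exp(-q^{-1/6}\nu)$ there is a dispersed measure on the proper colorings of $H^*$.
\item[(iii)] If $m=m_-$ and the conclusion of (ii) holds, then the hypergraph formed by $m$ independent uniform $k$-subsets of $[n]$ has a proper coloring with probability $1-O(n^{-2})$.
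\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{th:main}]
By monotonicity we may take the density to be $c_z\pm\varepsilon$. The number of edges is then a.a.s.\ within $n^{2/3}$ of its mean.

With probability $e^{-O(c^2)}=e^{-o(\nu)}$, the tuples of $H^*$ form distinct $k$-sets. On this event $H^*$ is a uniform hypergraph with $m$ edges. By (i) and Lemma~\ref{lm:weight}, a uniform hypergraph with $m_+$ edges is a.a.s.\ not colorable. This proves the second assertion.

For the first one we may increase $n$ to the next multiple of $q$ and keep $p$, which changes the density by $O(cq/n)=o(1)$. Among $m_-$ independent $k$-sets there are a.a.s.\ at least $m_--\sqrt n$ distinct ones. So they can be coupled to contain $H(n,k,p)$ a.a.s., and (ii) and (iii) finish the proof.
\end{proof}

\textbf{Organization of the paper.} Section~\ref{sc:prelim} contains the estimates needed for the two moments. Parts (i), (ii) and (iii) of Theorem~\ref{th:tech} are proved in Sections~\ref{sc:upper}, \ref{sc:second} and~\ref{sc:boost}. Section~\ref{sc:end} discusses open questions.

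\section{Preliminary calculations}\label{sc:prelim}
\subsection{One coloring}
\begin{lemma}\label{lm:uniform}
For any distribution on $[q]$, the probability that no color appears more than $j$ times among $k$ independent samples is at most $1-\gamma$.
\end{lemma}
\begin{proof}
It suffices to show that averaging the probabilities of two colors does not decrease this probability. Condition on the set of $t$ positions that receive one of the two colors, and on the colors elsewhere. Only $j<t\le2j$ matters. In that case the derivative of $\Prb(t-j\le{\sf Bin}(t,s)\le j)$ in $s$ is
\[
t\binom{t-1}{j}\bigl(s^{t-1-j}(1-s)^j-s^j(1-s)^{t-1-j}\bigr),
\]
which has the sign of $1-2s$.
\end{proof}

We will use the nonnegative convex function
\[
h(x)=x\log(qx)-x+1/q,\qquad 0\le x\le1 .
\]
A probability vector $(x_a)$ on $[q]$ has entropy $\Ent(x)=L-\sum_ah(x_a)$.

\subsection{Pairs of colorings}
A coloring is \textit{balanced} if all its classes have size $n/q$. For balanced $\sigma$ and $\tau$ the matrix $T=q\rho$ is doubly stochastic. Let $\gamma_2$ be the probability that a uniform tuple is improper in both colorings, and put
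\[
D=\frac1q\sum_{a,b}h(T_{ab}),\qquad \Phi=2L-D+c\log(1-2\gamma+\gamma_2).
\]
The expected number of pairs of proper colorings of $H^*$ with a given $T$ is at most $e^{n\Phi}$.

Call an entry of $T$ \textit{full} if it exceeds $1-L^{-1/2}$, and call a row or column full if it contains such an entry. Let $u$ be the number of rows that are not full, and let $\eta=e^{-50}$. When $u=0$, we rename the colors of $\tau$ so that the full entries are diagonal. In that case put $z_a=1-T_{aa}$, call $a$ \textit{light} if $z_a\le q^{-1/2}$, and set
\[
x=q^{j-1}\sum_{a\text{ light}}z_a,\qquad x'=q^{j-1}\sum_{a\text{ not light}}z_a .
\]
The two colorings then differ on $(x+x')\nu$ vertices.

\begin{lemma}\label{lm:exponent}
\begin{enumerate}
\item[(a)] If $u\ge\eta q$, then $\Phi\le2A-\eta D/(7L)+O(Lq^{-j-1})$.
\item[(b)] If $1\le u<\eta q$, then $\Phi\le A-7q^{-j}$.
\item[(c)] If $u=0$, then $\Phi\le A+q^{-j}\bigl(x\log\frac{e+o(1)}x-x'L/3\bigr)$.
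\end{enumerate}
\end{lemma}
\begin{proof}
For $1\le i\le j+1$ let $\psi_i(s)=s^i-q^{-i}-iq^{1-i}(s-1/q)$. Both $\psi_i$ and $h$ vanish at $1/q$ together with their derivatives, and $\psi_i''/h''=i(i-1)s^{i-1}$. Hence $0\le\psi_i\le k^2h$. Put $G=h-L\psi_{j+1}$. For $s\ge1/q$ we have $h(s)\le sL$ and $G(s)\ge s(L(1-s)+\log s-1)$. These facts give
\begin{equation}\label{eq:G}
G(s)\ge\begin{cases}
(1-k^2/L)h(s),& s\le L^{-2},\\
s\sqrt L/2\ \ge\ h(s)/(2\sqrt L),& L^{-2}\le s\le1-L^{-1/2},\\
-1,& s>1-L^{-1/2}.
\end{cases}
\end{equation}

(a) Let $I,J$ be sets of $j+1$ positions with $|I\cap J|=i$. The probability that $I$ is monochromatic in $\sigma$ and $J$ is monochromatic in $\tau$ is $q^{-2j}$ if $i=0$. Otherwise it is
\[
q^{-2(j+1-i)}\sum_{a,b}\rho_{ab}^i=q^{-2j}+q^{i-1-2j}\cdot\frac1q\sum_{a,b}\psi_i(T_{ab}).
\]
Summing over the $B^2$ pairs $I,J$ gives
\[
\gamma_2-\gamma^2\le Bq^{-j}\cdot\frac1q\sum_{a,b}\psi_{j+1}(T_{ab})+O\bigl(q^{-j-1}(D+q^{-j})\bigr).
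\]
Since $\Phi-2A\le-D+c(\gamma_2-\gamma^2)/(1-\gamma)^2$, we get from~\eqref{eq:basic}
\begin{equation}\label{eq:center}
\Phi-2A\le-\frac1q\sum_{a,b}G(T_{ab})+O\Bigl(\frac Lq(D+q^{-j})\Bigr).
\end{equation}
There are $yq$ full entries, where $y\le1-\eta$. Let $Q$ be the sum of $G(T_{ab})/q$ over all other entries; its terms are nonnegative. The full rows and columns contain $(2y-y^2)q^2-yq$ other entries, of total mass at most $2yqL^{-1/2}$. All but $2yq^2L^{-1/4}$ of them are at most $L^{-1/4}/q$, and so have $G\ge(1-o(1))/q$. Thus
\[
Q\ge y(2-y-o(1))\ge(1+\eta/2)y .
\]
By~\eqref{eq:G}, $\frac1q\sum G(T_{ab})\ge Q-y\ge\eta Q/3$, while $D\le yL+2\sqrt L\,Q\le2LQ$. Now (a) follows from~\eqref{eq:center}.

(b), (c) Suppose that a set $I$ of $j+1$ positions is monochromatic in $\sigma$ but not in $\tau$, and that in both colorings every other position has a color that is not repeated. Then the tuple is improper in $\sigma$ only. These events are disjoint for different $I$, so
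\[
\gamma-\gamma_2\ge\bigl(1-O(1/q)\bigr)Bq^{-j}\Bigl(1-\frac1q\sum_{a,b}T_{ab}^{j+1}\Bigr).
\]
We have $\Phi-A\le L-D-c(\gamma-\gamma_2)$. Writing $T_a$ for row $a$, we conclude that
\[
\Phi-A\le\frac1q\sum_af_a,\qquad f_a=\Ent(T_a)-\bigl(L-O(L/q)\bigr)\Bigl(1-\sum_bT_{ab}^{j+1}\Bigr).
\]
For a full row let $t_a$ be its mass in the non-full columns. For a non-full row let $t_a$ be its mass in the full columns. As $T$ is doubly stochastic, the $t_a$ have the same sum over the two kinds of rows. So we may replace $f_a$ by $f_a+20t_a$ in full rows and by $f_a-20t_a$ in the others.

In a non-full row, $f_a=-\sum_bG(T_{ab})+O(L/q)$. If $t_a<1/2$, then the entries of size at least $1/(4\eta q)$ carry mass at least $1/4$, and $G(s)\ge40s$ for these entries by~\eqref{eq:G}. Hence $f_a-20t_a\le-9$, whether or not $t_a<1/2$.

Consider a full row with mass $z$ outside its full entry. Jensen's inequality and the binomial formula give
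\[
\Ent(T_a)+20t_a\le z\log\frac{e(q+e^{20}u)}z,\qquad 1-\sum_bT_{ab}^{j+1}\ge(j+1)z(1-z)^j .
\]
Therefore
\begin{equation}\label{eq:row}
f_a+20t_a\le z\Bigl(\log\frac{e(1+e^{20}u/q)}{q^jz}+O(Lz+L/q)\Bigr).
\end{equation}
If $z\le q^{-1/2}$, the error term in the brackets is $o(1)$. If $q^{-1/2}<z\le L^{-1/2}$, the right side is at most $-zL/3$. In both cases it is at most $2q^{-j}$. For $u\ge1$ this gives $\Phi-A\le2q^{-j}-9/q$, which proves (b). For $u=0$, summing~\eqref{eq:row} and using concavity over the light rows proves (c).
\end{proof}

\subsection{Free vertices}
The next lemma says that $|F_\sigma|$ behaves like a Poisson variable with mean $\nu$. A pair of balanced colorings is \textit{central} if $D\le L^2q^{-j}$.

\begin{lemma}\label{lm:free}
In each statement, $H^*$ is conditioned on the given colorings being proper.
\begin{enumerate}
\item[(a)] If $\sigma,\tau$ is a central pair, then $\E\,2^{-|F_\sigma|-|F_\tau|}\le\exp(-\nu+O(q^{-1/5}\nu))$.
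\item[(b)] If $\sigma,\tau$ are balanced and $W$ is a fixed set of $(1-o(1))n$ vertices, then $\E\,4^{-|F_\sigma\cap W|}\le\exp(-(3/4-o(1))\nu)$.
\item[(c)] If $\sigma$ has classes of sizes $x_an$ with $\sum_ah(x_a)\le q^{-j}$, then $\E\,2^{-|F_\sigma|}\le\exp(-(1/2-o(1))\nu)$.
\item[(d)] If $\sigma$ is balanced, then $\E\,2^{-|F_\sigma|}\ge\exp(-\nu/2-O(q^{-1/5}\nu))$.
\end{enumerate}
\end{lemma}
\begin{proof}
We prove (a)--(c) together. Note that in (c) all $x_a$ are at most $e/q$.

\textit{Poisson approximation.} Label $v$ by $\omega(v)=(\sigma(v),\tau(v))$, or by $\omega(v)=\sigma(v)$ in (c). Let $n_\alpha$ be the number of vertices with label $\alpha$. The \textit{type} of an edge is its sequence of labels. Under the conditioning the edges are independent, and a proper type $t$ has probability
\[
\pi_t=\bigl(1+O(1/q)\bigr)\prod_{i=1}^k\frac{n_{t_i}}n .
\]
Let $M_t$ be the number of edges of type $t$. A \textit{slot} of $v$ is a pair $(t,i)$ with $t$ proper and $t_i=\omega(v)$. The vertex \textit{uses} this slot whenever it stands in position $i$ of an edge of type $t$. Whether $v$ is free depends only on the slots it uses. Put
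\[
\lambda_v(t,i)=m\pi_t/n_{\omega(v)},\qquad \hat\lambda_v(t,i)=M_t/n_{\omega(v)} .
\]
Given $(M_t)$, the numbers of uses are independent Poisson variables with means $\hat\lambda_v(t,i)$, conditioned to have sum $M_t$ for each $(t,i)$. This condition has probability at least $(em)^{-kq^{2k}}$. So we may drop it at the cost of a factor $e^{o(\nu/q)}$, and the vertices become independent.

A vector $(M_t)$ occurs with probability at most $\exp(-\sum_tM_t\log\frac{M_t}{m\pi_t})$, and the sum in this exponent is at least $\sum_t(\sqrt{M_t}-\sqrt{m\pi_t})^2$. There are at most $(m+1)^{q^{2k}}$ such vectors. So, except with probability $e^{-L\nu/2}$,
\[
\sum_v\sum_{(t,i)}\Bigl(\sqrt{\hat\lambda_v(t,i)}-\sqrt{\lambda_v(t,i)}\Bigr)^2=k\sum_t\bigl(\sqrt{M_t}-\sqrt{m\pi_t}\bigr)^2\le kL\nu .
\]
Then the inner sum is at most $q^{-1/2}$ for all but $kLq^{-1/2}n$ vertices. We bound the factors of the exceptional vertices by $1$. For any other $v$ and any set $\mathcal B$ of its slots with $\lambda_v(\mathcal B)=O(L)$, the triangle inequality gives
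\begin{equation}\label{eq:intensity}
\hat\lambda_v(\mathcal B)=\lambda_v(\mathcal B)+O(Lq^{-1/4}).
\end{equation}

\textit{One vertex.} We consider only the following \textit{candidate} colors for $v$, always excluding its own.
\begin{itemize}
\item In (a), the colors of $\sigma$ and of $\tau$ whose row, respectively column, has no entry above $L^{-2}$. An entry above $L^{-2}$ has $h\ge1/(2L)$, so there are $2q-O(L^3)$ candidates.
\item In (b), the colors $a$ of $\sigma$ with $T_{a,\tau(v)}\le L^{-2}$. There are $q-O(L^2)$ of them.
\item In (c), the colors $a$ with $|qx_a-1|\le q^{-1/4}$. There are $q-O(\sqrt q)$ of them.
\end{itemize}
Let $\mathcal B_a$ be the set of slots that block a candidate $a$. Since $k\binom{k-1}j=(j+1)B$, the union bound and~\eqref{eq:basic} give
\[
\lambda_v(\mathcal B_a)\le(j+1)L+O(Lq^{-1/4}).
\]
Let $a'$ be another candidate. Consider the slots in which $j$ other positions have color $a$, these positions avoid the color of $v$ in the other coloring (if there is one), the remaining positions have unrepeated colors, and $a'$ does not occur. They are proper, and counting them shows that
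\[
\lambda_v(\mathcal B_a\setminus\mathcal B_{a'})\ge(j+1)L\bigl(1-O(L^{-2})\bigr).
\]
By~\eqref{eq:intensity}, a candidate is unblocked with probability at least $(1-O(Lq^{-1/4}))q^{-j-1}$. Two given candidates are both unblocked with probability $O(q^{-2j-2})$.

Let $X$ be the number of unblocked candidates. Put $\theta=3/4$ in (b) and $\theta=1/2$ otherwise. The factor contributed by $v$ is at most $1-\theta X+\binom X2$. If $v$ has $r$ candidates, the expectation of this factor is at most
\[
1-\theta rq^{-j-1}\bigl(1-O(Lq^{-1/4})\bigr)+O(q^{-2j}).
\]
Multiplying over $v$ proves (a)--(c).

(d) Replace the $m$ independent proper tuples by a Poisson number of them, with mean $(1-q^{-1/2})m$. The number of tuples that block a given color at $v$ is then Poisson with mean $(j+1)L(1+O(q^{-1/2}))$. So $v$ is free with probability at most $(1+O(Lq^{-1/2}))q^{-j}$. Being free is a decreasing event, and Harris's inequality gives
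\[
\E\,2^{-|F_\sigma|}\ge\prod_v\bigl(1-\tfrac12\Prb(v\in F_\sigma)\bigr)\ge\exp\bigl(-\nu/2-O(Lq^{-1/2}\nu)\bigr).
\]
The number of tuples exceeds $m$ with probability at most $e^{-m/(3q)}\le e^{-2\nu}$. Since adding tuples does not decrease $2^{-|F_\sigma|}$, (d) follows.
\end{proof}

\section{Upper bound}\label{sc:upper}
We prove Theorem~\ref{th:tech}(i). By Lemma~\ref{lm:uniform}, the expected number of proper colorings with class sizes $(x_an)$ is at most $\exp(nA-n\sum_ah(x_a))$. If $\sum_ah(x_a)>q^{-j}$, this is at most $e^{nA-\nu}$. Otherwise Lemma~\ref{lm:free}(c) applies. There are at most $(n+1)^q$ choices of class sizes, so by~\eqref{eq:basic}
\[
\E\sum_\sigma w(\sigma)\le\exp\bigl(nA-\nu/2+o(\nu)\bigr)=e^{-(\delta-o(1))\nu}\le e^{-\delta\nu/2}.
\]

\section{Lower bound: second moment of $Z$}\label{sc:second}
We prove Theorem~\ref{th:tech}(ii). Let $Z$ be the total weight of the balanced colorings. There are at least $q^n/(n+1)^q$ of them, so Lemma~\ref{lm:free}(d) gives
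\begin{equation}\label{eq:first}
\E Z\ge\exp\bigl(nA-\nu/2-O(q^{-1/5}\nu)\bigr)=e^{(\delta+o(1))\nu}.
\end{equation}
Write $Z^2=Y_0+Y_1$, where $Y_0$ is the sum of $w(\sigma)w(\tau)$ over the central pairs. The number of matrices $T$ is at most $(n+1)^{q^2}=e^{o(\nu/q)}$, so it is enough to treat each matrix separately.

\subsection{Case 1: $u\ge\eta q$}
A full entry has $h\ge L/2$, so all central pairs belong to this case. Lemmas~\ref{lm:exponent}(a) and~\ref{lm:free}(a) give
\begin{equation}\label{eq:Y0}
\E Y_0\le\exp\bigl(2nA-\nu+O(q^{-1/5}\nu)\bigr)\le e^{O(q^{-1/5}\nu)}(\E Z)^2 .
\end{equation}
For a non-central matrix, $n\Phi\le O(\nu)-\eta L\nu/7<0$, so it contributes at most $1$ to $\E Y_1$.

\subsection{Case 2: $1\le u<\eta q$}
Here $n\Phi\le nA-7\nu<0$ by Lemma~\ref{lm:exponent}(b), and the contribution is again at most $1$.

\subsection{Case 3: $u=0$}
If $x>10$ or $x'>30/L$, then $n\Phi<0$ by Lemma~\ref{lm:exponent}(c). Assume otherwise. Then at least $(x-x')\nu=(x-o(1))\nu$ vertices have two different light colors in $\sigma$ and $\tau$. We show that nearly all of them are free in both colorings.

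Let $v$ be such a vertex, and suppose that $b=\tau(v)$ is blocked at $v$ in $\sigma$. Then $v$ lies in an edge with $j$ other positions of $\sigma$-color $b$. Since $\tau$ is proper, one of these positions has $\tau$-color different from $b$. Conditional on both colorings being proper, the expected number of edges of this form, or of the symmetric form, is
\[
O\Bigl(m\sum_{b\text{ light}}(z_b/q)^2q^{1-j}\Bigr)=O(Lq^{-1/2}\nu).
\]
This number is binomial, so it exceeds $\nu/\sqrt L$ with probability at most $e^{-\nu\sqrt L/3}$. Outside this event,
\[
w(\sigma)w(\tau)\le4^{-(x-o(1))\nu}\,2^{-|F_\sigma\cap W|-|F_\tau\cap W|},
\]
where $W$ is the set of $n-O(\nu)$ vertices on which $\sigma$ and $\tau$ agree. By the Cauchy--Schwarz inequality and Lemma~\ref{lm:free}(b), the last factor has expectation at most $e^{-(3/4-o(1))\nu}$. So the matrix contributes at most
\[
\exp\Bigl(nA+\nu\Bigl(x\log\frac e{4x}-\frac34+o(1)\Bigr)\Bigr)\le\exp\bigl(nA-\nu/2+o(\nu)\bigr),
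\]
because $x\log\frac e{4x}\le\frac14$.

\subsection{The dispersed measure}
The three cases give $\E Y_1\le e^{(\delta+o(1))\nu}$. Together with~\eqref{eq:first} and~\eqref{eq:Y0}, this yields $\E Z^2\le e^{O(q^{-1/5}\nu)}(\E Z)^2$. By the Paley--Zygmund and Markov inequalities,
\[
\Prb\bigl(Z\ge\tfrac12\E Z,\ Y_1\le e^{5\delta\nu/4}\bigr)\ge\tfrac14e^{-O(q^{-1/5}\nu)}-e^{-\delta\nu/5}\ge\exp(-q^{-1/6}\nu).
\]
On this event consider the measure $w/Z$ on balanced colorings. Two independent samples are non-central with probability $Y_1/Z^2\le e^{-K}$. Since $h(s)\ge s$ for $s\ge8/q$, a central pair has excess at most $nD\le L^2\nu$. Hence the measure is dispersed, and (ii) is proved.

\section{From exponentially small probability to high probability}\label{sc:boost}
We prove Theorem~\ref{th:tech}(iii). Put
\[
\ell=\lceil L^{2k+3}\rceil,\qquad m'=\lceil nL^{-2k}\rceil .
\]

\subsection{The potential}
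A \textit{constraint} has a \textit{support}, which is a tuple or a set of at most $k$ vertices. It is either \textit{plain} or \textit{guarded} by a set $S$ of $\ell$ colors. A coloring satisfies a plain constraint if no color takes more than $j$ positions of the support. It \textit{hits} $S$ on the support if some color of $S$ takes at least $j$ positions. It satisfies a guarded constraint if it satisfies the plain one and does not hit the guard. Thus a guard leaves room for one more vertex of each color in $S$. A \textit{system} is a finite list of constraints.

Define
\[
\kappa(\sigma,\tau)=\exp\Bigl(\min\bigl\{(\ex(\sigma,\tau)-L^2\nu)_+,\,K\bigr\}-K\Bigr)\in[e^{-K},1].
\]
For a probability measure $\mu$ on colorings of $[n]$, let $\kappa(\mu)$ be the mean of $\kappa$ over two independent samples. For a penalty $\beta\ge L$, the \textit{potential} of a system $\C$ is
\[
\Psi(\C)=\Psi_\beta(\C)=\max\Bigl\{0,\ \max_{R,\mu}\bigl(-\log\kappa(\mu)-\beta|R|\bigr)\Bigr\}.
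\]
Here $R$ ranges over sets of plain constraints of $\C$, and $\mu$ over measures on the colorings that satisfy $\C\setminus R$. If no such pair exists, then $\Psi=0$. When $\Psi>0$ we fix an optimal pair $(R,\mu)$ by some rule.

Call a pair of colorings \textit{typical} if its excess is at most $2L^2\nu$. Other pairs have $\kappa=1$. The definition gives the following properties.
\begin{enumerate}
\item[(P1)] We have $0\le\Psi\le K$. Deleting a constraint, removing a guard, or removing vertices from a support does not decrease $\Psi$. Adding a plain constraint decreases $\Psi$ by at most $\beta$.
\item[(P2)] If $\Psi\ge K/8$ and $(R,\mu)$ is optimal, then $|R|\le\nu/L$, and two independent samples from $\mu$ form a typical pair with probability at least $1-e^{-K/8}$.
\item[(P3)] Conditioning $\mu$ on an event of probability $1-\xi\ge1/2$ increases $\log\kappa(\mu)$ by at most $-2\log(1-\xi)\le4\xi$.
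\end{enumerate}

\begin{lemma}\label{lm:typical}
Let $\sigma,\tau$ be a typical pair and let $|S|=\ell$. A uniform tuple of length at most $k$ is improper in $\sigma$ with probability $O(L^{2j}q^{-j})$, and in both colorings with probability $O(L^{4j}q^{-2j})$. On this tuple $\sigma$ hits $S$ with probability $O(\ell L^{2j}q^{-j})$, and both colorings hit $S$ with probability $O(L^2q^{-j})$. The same bounds hold for a uniform subset, of a given size at most $k$, of any set of at least $n/2$ vertices.
\end{lemma}
\begin{proof}
We can write $\rho_{ab}\le8q^{-2}+\rho'_{ab}$, where $\rho'\ge0$ has total mass at most $2L^2q^{-j}$. So every color class has at most $sn$ vertices, where $s=3L^2/q$. This gives the two bounds for $\sigma$ alone.

If $j\ge2$, then all $\rho_{ab}\le s^2$. If $j=1$, then $\sum\rho_{ab}^2\le s^2$. In both cases $\sum\rho_{ab}^i\le s^{2i-2}$ for $1\le i\le j+1$. Hence two given sets of $j+1$ positions are monochromatic in $\sigma$ and in $\tau$, respectively, with probability at most $s^{2j}$. This gives the second bound.

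Similarly, two given sets of $j$ positions have given colors $a$ in $\sigma$ and $b$ in $\tau$ with probability at most $s^{2j}$, unless $j=1$ and the two positions coincide. Summed over $a,b\in S$, the former terms give $O(\ell^2s^{2j})=o(q^{-j})$. The exceptional terms give $O(\sum_{a,b\in S}\rho_{ab})=O(L^2/q)$. Finally, passing from tuples to subsets increases probabilities by at most a constant factor.
\end{proof}

\subsection{Concentration for a small penalty}
The \textit{standard system} $\C_0$ has $m$ plain constraints on uniform $k$-subsets of $[n]$ and $m'$ plain constraints on uniform $(k-1)$-subsets, all independent. The short constraints are auxiliary. When a vertex is removed from an edge, the remainder will be indistinguishable from them.

\begin{lemma}\label{lm:soft}
For $\beta=2\ell^2$ we have $\E\Psi_\beta(\C_0)=K-o(\nu)$.
\end{lemma}
\begin{proof}
We use the following inequality of S.~Boucheron, G.~Lugosi and P.~Massart~\cite{blm}. Let $X$ be a function of independent variables, let $X^{(i)}$ be its value after the $i$th variable is resampled, and let $\E'$ average over the resampling. If always $\sum_i\E'(X-X^{(i)})_+^2\le V$, then $\Prb(X\ge\E X+t)\le e^{-t^2/(4V)}$ for all $t>0$.

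Put $\bar\Psi=\max(\Psi,K/4)$ and $X=\bar\Psi(H^*)$, with all edges plain. By (P1), replacing an edge by a new tuple lowers $X$ no more than adding that tuple does. If $\Psi\le K/4$, there is no decrease. Otherwise let $(R,\mu)$ be optimal, and let $\xi$ be the $\mu$-probability that the new tuple is improper. The decrease is at most $4\xi$ when $\xi\le1/2$, and always at most $\beta$. So it is at most
\begin{equation}\label{eq:loss}
\min\{2\beta\xi,\ 4\xi+4\beta\xi^2\}.
\end{equation}
By (P2) and Lemma~\ref{lm:typical},
\begin{equation}\label{eq:xi}
\E'\xi=O(L^{2j}q^{-j}),\qquad \E'\xi^2=O(L^{4j}q^{-2j}).
\end{equation}
Thus we can take $V=O(m\beta^2L^{4j}q^{-2j})=L^{O(1)}\nu$.

A dispersed measure has $\kappa(\mu)\le2e^{-K}$. By assumption, therefore, $\Prb(X\ge K-1)\ge\exp(-q^{-1/6}\nu)$. It follows that
\[
\E X\ge K-1-2\sqrt{Vq^{-1/6}\nu}=K-o(\nu).
\]

Replace each tuple with a repeated vertex by a uniform $k$-set. This changes $\E\bar\Psi$ by $O(\beta c)=o(\nu)$. Then add the $m'$ short constraints one at a time. The bounds~\eqref{eq:loss} and~\eqref{eq:xi} apply to each of them, so $\E\bar\Psi$ falls by $O(m'L^{2j}q^{-j})=o(\nu)$. Finally, $K-\Psi\le\frac43(K-\bar\Psi)$.
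\end{proof}

\subsection{The cost of one constraint}
The induction below needs a class of systems that is closed under the removal of a few vertices. A \textit{template} is a set $W\subset[n]$ together with a list of entries, each specifying a size at most $k$ and possibly a guard. It defines a random system whose supports are independent uniform subsets of $W$ of these sizes. Colorings are still maps on all of $[n]$.

Such a random system is \textit{$t$-close} if its template is obtained from that of $\C_0$ by at most $t$ operations, each of which removes a vertex from $W$, deletes an entry or replaces an entry. The \textit{pool} of a system is its list of plain constraints of size $k-1$.

Let $\mathcal Z$ be the set of colorings that violate at most $\nu/L$ plain constraints of size $k$. The system is \textit{regular} if the following holds for every $S$ of size $\ell$ and every typical pair $\sigma,\tau\in\mathcal Z$: the coloring $\sigma$ hits $S$ on at most $\ell\nu$ members of the pool, and both colorings hit $S$ on at most $L\nu$ members.

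\begin{lemma}\label{lm:regular}
A $2n^{1/5}$-close system is regular with probability at least $1-2e^{-\nu}$.
\end{lemma}
\begin{proof}
There are $m_1=m+O(n^{1/5})$ plain constraints of size $k$. With $r=\lfloor\nu/L\rfloor$, Lemma~\ref{lm:uniform} and~\eqref{eq:basic} give
\[
\E|\mathcal Z|\le q^n\binom{m_1}r\bigl((1-\gamma)(1+O(1/n))\bigr)^{m_1-r}=e^{O(\nu)}.
\]
So $|\mathcal Z|\le e^{O(\nu)}$ with probability at least $1-e^{-\nu}$. The pool is independent of $\mathcal Z$ and has at most $2m'$ members. For given $S,\sigma,\tau$, the two counts are binomial, with means $o(\ell\nu)$ and $o(\nu)$ by Lemma~\ref{lm:typical}. Each exceeds its bound with probability at most $e^{-L\nu}$. A union bound over at most $2^q|\mathcal Z|^2$ triples finishes the proof.
\end{proof}

The following tail bound is the key step.

\begin{lemma}\label{lm:tail}
Let $\beta\ge L$, $x\ge\ell^2$ and $t+x\le n^{1/5}$. Let $\C$ be a $t$-close system on $W$. Let $g$ be a constraint with a fixed guard, whose support is an independent uniform subset of $W$ of a fixed size at most $k$. Then
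\[
\Prb\bigl(\Psi(\C)\ge K/4+2x,\ \ \Psi(\C)-\Psi(\C+g)>x\bigr)\le q^{-3k}(\ell^2/x)^{40}+n^{-5}.
\]
\end{lemma}
\begin{proof}
\textit{Step 1: removing the support.} Reveal the support $U$ of $g$ and its intersection with every support in $\C$. We call this information the \textit{pattern}. Remove $U$ from all supports to get a system $\C'$. By (P1), $\Psi(\C')\ge\Psi(\C)$.

Call the $N$ constraints that lost a vertex \textit{remnants}. Given the pattern, $\C'$ is a $(t+N+k)$-close system on $W\setminus U$. Let $N_1$ be the number of remnants in the pool of $\C'$, and let $N_2=N-N_1$. The constraints meet $U$ independently, $\E N_1=O(Lq^j)$ and $\E N_2=O(1)$. Hence
\begin{equation}\label{eq:mgf}
\E e^{sN_1+N_2}\le\exp\bigl(O(sLq^j+1)\bigr)\quad(0\le s\le1),\qquad \E N^{82}\le q^{O(1)}.
\end{equation}
At most $t$ constraints of $\C$ are guarded. Using Lemma~\ref{lm:regular}, we see that outside an event of probability at most $n^{-6}$,
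\begin{equation}\label{eq:good}
N\le n^{1/6},\quad\text{at most $10$ remnants are guarded},\quad\text{and $\C'$ is regular.}
\end{equation}
We work on~\eqref{eq:good} and on the event $\Psi(\C')\ge K/4+2x$. Depending only on the pattern, choose a set $S$ of $\ell$ colors that is disjoint from the guards of $g$ and of the remnants.

\textit{Step 2: recoloring.} Suppose that $\C''$ is obtained from $\C'$ by guarding some plain remnants with $S$, and that at most $\ell/(2k)$ remnants are not guarded by $S$. We claim that
\begin{equation}\label{eq:recolor}
\Psi(\C+g)\ge\Psi(\C'')-k .
\end{equation}
We may assume that $\Psi(\C'')>0$. Let $(R,\mu)$ be optimal for $\C''$. In any coloring from the support of $\mu$, the exceptional remnants use at most $\ell/2$ colors. Recolor $U$ with distinct colors of $S$ that they do not use. Each new color appears at most $j-1$ times on each remnant, and belongs to no original guard of a constraint meeting $U$. So the new coloring satisfies $g$ and $\C\setminus R$. Recoloring $U$ changes the excess of a pair by at most $k$, and so multiplies $\kappa(\mu)$ by at most $e^k$. This proves~\eqref{eq:recolor}.

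\textit{Step 3: a greedy procedure.} Take a parameter $y\ge2$, depending only on the pattern, with $Ny\le n^{1/5}$. Go through the plain remnants in a fixed order, taking those in the pool last. Guard a remnant with $S$ if this lowers the current potential by at most $y$; otherwise \textit{skip} it. The potential stays above $K/8$ throughout.

Given the pattern, the members of the pool have independent and identically distributed supports. So we may reveal $\C'$ with its pool listed in a uniformly random order. The positions of the $N_1$ remnants in this list then form an independent uniform sample without replacement. Reveal these positions one at a time, as the procedure reaches them.

Before the $i$th position is revealed, fix an optimal pair $(R,\mu)$ for the current system. Put $\xi_i=1$ if the remnant belongs to $R$. Otherwise let $\xi_i$ be the $\mu$-probability of hitting $S$ on it. If $\xi_i\le1/2$, then by (P3) guarding costs at most $4\xi_i\le2$, and the remnant is not skipped.

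By (P2), $\mu$ is supported on the set $\mathcal Z$ of $\C'$. The remnant is uniform among at least $m'/2$ members of the pool. Conditional on the past, regularity and (P2) therefore give
\begin{equation}\label{eq:moments}
\begin{aligned}
\E\xi_i&\le\frac2{m'}(|R|+\ell\nu)+e^{-K/8}=O(\ell L^{2k}q^{-j}),\\
\E\xi_i^2&\le\frac2{m'}(|R|+L\nu)+e^{-K/8}=O(L^{2k+1}q^{-j}).
\end{aligned}
\end{equation}
In particular, each remnant in the pool is skipped with conditional probability at most some $\phi=O(L^{2k+1}q^{-j})$. Define a function of the pattern by
\[
\Pi=\Prb\bigl({\sf Bin}(N_1,\phi)+N_2+1>\ell/(2k)\ \big|\ N_1,N_2\bigr).
\]
We have $\Pi\le\exp(2\phi N_1+N_2+1-\ell/(2k))$ and $\phi Lq^j=O(\ell/L)$. So~\eqref{eq:mgf} and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:Pi}
\E\Pi\le e^{-\ell/(3k)},\qquad \E\bigl[(2N)^{41}\Pi\bigr]\le q^{O(1)}e^{-\ell/(6k)}\le\tfrac12 .
\end{equation}

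\textit{Step 4: the case $x\le e^{L^2}$.} Run the procedure with $y=2$. The probability that more than $\ell/(2k)$ remnants are left without the guard $S$ is at most $\E\Pi$. The total loss of potential is at most $4(N_2+\sum_i\xi_i)$. Since $\E(e^{\xi_i}\mid\text{past})\le\exp(2\E(\xi_i\mid\text{past}))$, it follows from~\eqref{eq:moments} and~\eqref{eq:mgf} that the loss exceeds $\ell^2-k$ with probability at most
\[
\exp\bigl(O(\ell L^{2k+1})-(\ell^2-k)/4\bigr)\le e^{-\ell}.
\]
By~\eqref{eq:recolor}, the probability in the lemma is at most $2e^{-\ell/(3k)}+n^{-6}$. This is enough, because $\ell\ge L^7$ and $x\le e^{L^2}$.

\textit{Step 5: the case $x>e^{L^2}$.} We use induction on $\lceil\log_2x\rceil$, over all admissible $t$ and all templates. By Chernoff's bound,
\[
\Prb(N>\sqrt x)\le e^{-\sqrt x}\le\tfrac12q^{-3k}x^{-40}.
\]
If $N=0$, then~\eqref{eq:recolor} excludes the event in the lemma. So let $1\le N\le\sqrt x$, and run the procedure with $y=x/(2N)$. Note that $\ell^2\le y\le x/2$, and that the total loss is at most $x/2$. By~\eqref{eq:recolor}, the event in the lemma can occur only if more than $\ell/(2k)$ remnants are left without the guard $S$. In particular, some remnant is skipped.

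Fix the pattern and one plain remnant $f$. Let $\C_f$ be obtained from $\C'$ by guarding all earlier plain remnants with $S$ and deleting $f$. Let $g_f$ be $f$ guarded by $S$. If $f$ is the first skipped remnant, then by (P1)
\[
\Psi(\C_f)\ge K/4+2x-x/2\ge K/4+2y,\qquad \Psi(\C_f)-\Psi(\C_f+g_f)>y .
\]
Conditional on the pattern alone, $\C_f$ is a $(t+N+k)$-close system, and the support of $g_f$ is uniform and independent of it. Also $t+N+k+y\le t+x$. By induction, the displayed event has conditional probability at most
\[
q^{-3k}(2N\ell^2/x)^{40}+n^{-5}.
\]
Whether $f$ is the first skipped remnant is decided before the later positions are revealed. Given that it is, Step~3 shows that more than $\ell/(2k)$ remnants are left without the guard $S$ with probability at most $\Pi$. Sum over the at most $N$ choices of $f$ and average over the pattern. By~\eqref{eq:Pi}, the probability in the lemma is at most
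\[
\E\Bigl[N\Pi\bigl(q^{-3k}(2N\ell^2/x)^{40}+n^{-5}\bigr)\Bigr]+\tfrac12q^{-3k}x^{-40}+n^{-6}\le q^{-3k}(\ell^2/x)^{40}+n^{-5}.\qedhere
\]
\end{proof}

\subsection{Increasing the penalty}
Put $\beta_i=2^{i+1}\ell^2$, and let $I$ be the first index with $\beta_I\ge n^{1/10}$. Write $\Psi_i=\Psi_{\beta_i}(\C_0)$. Let $R_i$ be the discarded set in an optimal pair for $\Psi_i$, with $R_i=\emptyset$ if $\Psi_i=0$. Using the same pair with the doubled penalty gives
\begin{equation}\label{eq:double}
\Psi_{i+1}\ge\Psi_i-\beta_i|R_i| .
\end{equation}
We show by induction that $\E\Psi_i\ge3K/4$ for all $i\le I$. For $i=0$ this is Lemma~\ref{lm:soft}.

Suppose that it holds up to $i$. Changing one constraint changes $\Psi_i$ by at most $\beta_i\le2n^{1/10}$, and there are at most $2m\le2n^{11/10}$ constraints. By Azuma's inequality,
\begin{equation}\label{eq:azuma}
\Prb(\Psi_i<K/2)\le n^{-5}.
\end{equation}
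If a constraint $f$ belongs to $R_i$, then $\Psi_{\beta_i}(\C_0-f)\ge\Psi_i+\beta_i$. Putting $f$ back with any fixed guard gives a potential at most $\Psi_i$. So Lemma~\ref{lm:tail}, applied to $\C_0-f$ with $t=1$ and $x=\beta_i/2$, and~\eqref{eq:azuma} yield
\begin{equation}\label{eq:R}
\E|R_i|\le2m\bigl(q^{-3k}2^{-40i}+2n^{-5}\bigr).
\end{equation}
The same bound holds for all earlier indices. Summing~\eqref{eq:double}, we get
\[
\E\Psi_{i+1}\ge\E\Psi_0-O(\ell^2mq^{-3k})-o(1)=K-o(\nu)\ge3K/4,
\]
which completes the induction.

Finally, $2^I\ge n^{1/10}/(2\ell^2)$, so~\eqref{eq:R} gives $\E|R_I|=O(n^{-2})$. With probability $1-O(n^{-2})$ we thus have $\Psi_I>0$ and $R_I=\emptyset$. The optimal measure is then supported on colorings that satisfy every constraint of $\C_0$. In particular, its $m$ edges have a proper coloring. This proves Theorem~\ref{th:tech}(iii), and with it Theorems~\ref{th:main}--\ref{th:conc}.

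\section{Conclusion}\label{sc:end}
Theorem~\ref{th:main} confines the transition to an interval of length $o_q(1)$. It says nothing about small $q$, and for a single fixed $q$ it does not show that the threshold density converges as $n\to\infty$. The cavity method predicts an exact value for each $q$~\cite{kpw}. Reaching it would require a finer description of the clusters than their free vertices provide.

We have not optimized the restriction $q\le n^{1/(10k)}$. The corrections to $c_x$ that come from permuting the colors become comparable with our second-order term when $q\log q$ is of order $nq^{-j}$. This suggests the following range.

\begin{hypoth}
For every $\zeta>0$, Theorem~\ref{th:main} remains true for $q_0\le q\le n^{1/(j+1)-\zeta}$.
\end{hypoth}

It would also be interesting to apply the argument of Section~\ref{sc:boost} to other random constraint problems for which the second moment is known only up to a small exponential factor.

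\end{document}
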